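# How many points must be held out? Performance prediction with almost no calibration set

Claude

*Autonomous unpublished manuscript*

**Abstract.** To predict the loss of a trained model at a new point, conformal performance prediction withholds $d$ of the $n$ available points, and its realized coverage then fluctuates on the scale $d^{-1/2}$. We ask how small $d$ can be if the prediction must be valid for every learning algorithm, and calibrated to within $O(n^{-1/2})$ whenever the algorithm happens to be stable. For iid data and miscoverage level $\alpha$, the answer is $1/(e\alpha)+O(1)$, regardless of $n$. At 90% confidence, six points suffice and three do not. If validity is required for all exchangeable data, then no fixed number suffices. In that case we find the limiting minimax calibration error exactly, and show that the required holdout size is asymptotic to $\log n/(2\log\frac1{1-\alpha})$. The upper bounds use only black-box runs of the algorithm, while the lower bounds hold even when the algorithm is fully known.

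**Contents.** 1 Introduction · 2 Background on calibration and stability · 3 Candidate CPP with a small holdout · 4 Numerical examples · 5 Future directions · A Additional proofs

## 1 Introduction

A user who receives a trained model would like to be told how large its next loss may be. Conformal performance prediction (CPP), introduced by Holland [6], supplies such a statement with no assumptions on the learning algorithm. In its *candidate* form, one trains on part of the sample, evaluates the resulting candidate $\mathcal A_{\mathrm{TR}}$ on the rest, and reports a threshold $\widehat q$ such that

$$
\mathbf P\{L(\mathcal A_{\mathrm{TR}};Z)>\widehat q\}\le\alpha \tag{1}
$$

for a new point $Z$. The default in [6] is to withhold half of the data.

The usual ways around data splitting do not directly apply here. The threshold must be announced before any part of $Z$ is seen, and it must describe the particular model being deployed. Holland points out that the direct analogue of full conformal prediction fails the first requirement. The jackknife+ [2] fails both. This leads to our question:

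> *"How much data do I have to keep away from my model in order to predict its performance accurately?"*

**Separating validity from accuracy.** The held-out points in candidate CPP do two jobs. They make (1) true for arbitrary algorithms, and they estimate a quantile. For a stable algorithm, cross-validation could do the second job using all $n$ points, but its validity then rests on an assumption that the user cannot test [8]. We therefore require (1) for *every* algorithm, and ask for accuracy only on the stable ones. With $d$ points withheld, the answer depends on the data model under which (1) is required.

1. **Iid data.** If $d\ge 2+1/(e\alpha)$, the realized coverage can be brought within $O(n^{-1/2})$ of $1-\alpha$. This is the optimal rate, and the one obtained by withholding half of the sample. If $d\le(1-\alpha)/(e\alpha)$, then no valid procedure is even consistent.

2. **Exchangeable data.** No fixed $d$ gives consistency. For $d\ge\max\{2,1/(e\alpha)\}$ we compute the smallest limiting error exactly. It is of order $(1-\alpha)^d/d$, as against $d^{-1/2}$ for data splitting. At 90% confidence and for large $n$, twenty withheld points give the accuracy of a conventional calibration set of about twenty thousand.

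**Paper outline.** Section 2 fixes notation and reviews the closest work. Section 3 states the main theorem, gives the procedure, and presents the guarantees and lower bounds behind the theorem. Section 4 evaluates the resulting formulas, and section 5 lists open points. All proofs are in appendix A.

## 2 Background on calibration and stability

**General notation.** Write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\mathbf Z_n=(Z_1,\dots,Z_n)$. For $T\subset[n]$, the corresponding sub-list is $\mathbf Z_T$. The $\beta$-quantile of a distribution function $F$ is $\inf\{u:F(u)\ge\beta\}$. Losses $L(h;z)$ are real-valued, and all maps are measurable. For an integer $d\ge1$, put

$$
c_d=\max_{0\le p\le1}p(1-p)^{d-1}=\frac{(d-1)^{d-1}}{d^d},\qquad\text{so that}\qquad \frac1{ed}<c_d<\frac1{e(d-1)}. \tag{2}
$$

Here $c_1=1$. For $d\ge2$ we also have $d\,c_d\le1/2$.

We take the algorithm $\mathcal A$ to be deterministic and invariant to the order of its inputs. This costs no generality in the validity results. One can attach an independent uniform key to each point, sort by key before training, use a common seed for all runs, and condition on that seed. We treat upper prediction bounds throughout; lower ones follow on replacing $L$ by $-L$.

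**Split calibration.** Fix $1\le d<n$ and let $\mathcal A_{\mathrm{TR}}=\mathcal A(Z_1,\dots,Z_{n-d})$. When the data are iid with law $\mu$, the *realized miscoverage* of a threshold $\widehat q$ is

$$
\widehat\alpha=\mu\{z:L(\mathcal A_{\mathrm{TR}};z)>\widehat q\},
$$

and we call $\mathbf E|\widehat\alpha-\alpha|$ the *calibration error*. Candidate CPP takes $\widehat q$ to be an order statistic of the $d$ held-out losses [6, 16]. For continuous losses, $\widehat\alpha$ then has a beta distribution [14]. The calibration error is therefore asymptotic to $\sqrt{2\alpha(1-\alpha)/(\pi d)}$ as $d\to\infty$, however well the algorithm behaves.

**Calibration under stability.** We call $(\mathcal A,L,\mu)$ *$(\sigma,\rho)$-stable* if

$$
\mathbf P\{|L(\mathcal A(\mathbf S);Z)-L(\mathcal A(\mathbf S');Z)|>\sigma\}\le\rho,
$$

where $\mathbf S$ is an iid sample of size $n-d$, the sample $\mathbf S'$ has one point replaced by an independent copy, and $Z$ is independent of both. This is a replace-one version of out-of-sample stability [2]. Uniformly stable algorithms [3], such as regularized SVMs with bounded kernels, satisfy it with $\rho=0$.

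Under conditions of this kind, leave-one-out intervals are approximately valid and well calibrated [1, 2, 9, 13]. Without them, the jackknife can have zero coverage [2]. Kim and Barber [8] show that a valid black-box test of stability, at the sample size on hand, has little more power than a random guess. Luo and Barber [10] prove related limits for the risk of an algorithm. Bagging enforces stability [12], but changes the algorithm. The jackknife+ [2] and rolling conformal prediction [4] avoid a holdout and guarantee coverage $1-2\alpha$, for sets assembled from many fitted models.

**Related techniques.** Testing a proposed stability level before releasing an answer is the propose-test-release pattern of Dwork and Lei [5]. Our Lemma 11 is an elementary local-to-global argument of the kind used in direct product testing [7]. The covariance step in Theorem 8 goes back to Rogers and Wagner [11]. The constant $c_{d+1}$ also appears in Vovk's comparison of iid and exchangeable prediction [15], as the smallest p-value of a binary inductive randomness predictor with $d$ calibration points.

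## 3 Candidate CPP with a small holdout

A *procedure* computes a threshold $\widehat q\in\mathbb R\cup\{\infty\}$ from $\mathbf Z_n$ and independent randomness. It may depend on $\mathcal A$ and $L$ in any way. It is *iid-valid* if (1) holds for all $\mathcal A$, all $L$, and all iid $Z_1,\dots,Z_n,Z$. It is *exchangeably valid* if the same is true for all exchangeable $Z_1,\dots,Z_n,Z$.

Fix $K\ge2$. Let $\mathcal S_n$ be the class of problems $(\mathcal A,L,\mu)$ with two properties:

- the problem is $(K/n,K/n^2)$-stable;
- for almost every training set, the test loss has a density bounded by $K$.

Define

$$
\mathcal R^{\mathrm{iid}}_n(d)=\inf_{\text{iid-valid}}\ \sup_{\mathcal S_n}\ \mathbf E|\widehat\alpha-\alpha|,
$$

and define $\mathcal R^{\mathrm{ex}}_n(d)$ in the same way with the infimum over exchangeably valid procedures. Finally, set

$$
\Pi_d(\alpha)=\frac{\alpha\,(1-\alpha)^{d+1}\,c_{d+1}}{\alpha+(1-\alpha)\,c_{d+1}}.
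$$

**Theorem 1 (Required holdout size).** *Fix $0<\alpha<1$, and let $n\to\infty$.*

*(a) For fixed $d\ge2+1/(e\alpha)$, we have $\mathcal R_n^{\mathrm{iid}}(d)=\Theta(n^{-1/2})$. For $d\le(1-\alpha)/(e\alpha)$, we have $\liminf_n\mathcal R_n^{\mathrm{iid}}(d)>0$.*

*(b) For fixed $d\ge\max\{2,1/(e\alpha)\}$, we have*

$$
\lim_{n\to\infty}\mathcal R^{\mathrm{ex}}_n(d)=\Pi_d(\alpha).
$$

*Furthermore, $\Pi_d(\alpha)\le\mathcal R_n^{\mathrm{ex}}(d)\le2\Pi_d(\alpha)+O(n^{-1/2})$, uniformly over all such $d\le n^{1/4}$.*

Since $\Pi_d(\alpha)$ is of order $(1-\alpha)^d/d$, a sequence $d_n$ in this range has $\mathcal R_n^{\mathrm{ex}}(d_n)=O(n^{-1/2})$ if and only if

$$
d_n\ge\frac{\frac12\log n-\log\log n}{\log(1/(1-\alpha))}-O(1).
$$

### 3.1 Warm-up: what a stability check can see

A *probe* of the sample is the loss $L(\mathcal A(\mathbf Z_T);Z_i)$, where $i$ is uniform on $[n]$ and $T$ is a uniform $(n-d)$-subset of $[n]\setminus\{i\}$. A *probe pair* uses one index $i$ and two conditionally independent choices of $T$. Our procedure checks that probe pairs agree, and then reports a quantile of further probes.

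> **Algorithm 1: Checked candidate CPP.**
>
> **Inputs:** algorithm $\mathcal A$, data $\mathbf Z_n$, holdout size $d\ge2$, tolerance $\varepsilon\ge0$, budget $B$, level $a\in[1/(B+1),1)$, probability $\kappa\in[0,1/2]$.
>
> 1. Train the candidate $\mathcal A_{\mathrm{TR}}=\mathcal A(Z_1,\dots,Z_{n-d})$.
> 2. Draw $B$ independent probe pairs. If the two losses in any pair differ by more than $\varepsilon$, return $\widehat q=\infty$.
> 3. Draw $B$ further independent probes. Let $\widehat q$ be the $\lceil(1-a)(B+1)\rceil$th smallest of them, plus $4\varepsilon$.
> 4. If none of the $d$ held-out losses of $\mathcal A_{\mathrm{TR}}$ exceeds $\widehat q$, then with probability $\kappa$ replace $\widehat q$ by $\infty$.
>
> **Return:** $\widehat q$.

Step 4 is needed only for the exact constant in Theorem 1(b).

To see informally why the check helps, suppose that it is exhaustive, that $\varepsilon=0$, and that $n$ is large. Pool the sample with the test point. Let $J$ be the set of pooled points whose removal leaves a sample that passes, and let $\beta$ be the fraction of points in $J$.

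Since $d\ge2$, two members of $J$ can be left out of the same training run together with an evaluation point $i$. All passing samples therefore assign the same loss $s(i)$ to $i$. If some held-out point lies in $J$, then the unseen test loss is one of the probes of *that* sample, so it is also given by $s$. A surprise thus requires the test point to be in $J$ and all $d$ held-out points to be outside it. This has probability

$$
\beta(1-\beta)^d\le c_d\,(1-\beta).
$$

Now $1-\beta$ is the chance of failing the check, and a failed check never produces an error. For iid data we show that the resulting saving is nearly $\alpha$ times the failure probability. It pays for the surprises once $c_d$ is a little below $\alpha$. For exchangeable data the saving can vanish, because $J$ may contain every point with a large loss.

### 3.2 Validity for arbitrary algorithms

The three results below hold for every $\mathcal A$, every $L$, and every $\varepsilon$ fixed in advance.

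**Theorem 2 (Iid case).** *Let the data be iid, and let $\kappa=0$. If an integer $2\le k\le d-1$ satisfies $c_d\le a(1-1/k)$, then*

$$
\mathbf P\{L(\mathcal A_{\mathrm{TR}};Z)>\widehat q\}\le a+a^{1-k}\left(\frac3{\sqrt B}+\frac{2d}B+\frac{3dk^2}n\right). \tag{3}
$$

**Theorem 3 (Exchangeable case).** *Let the data be exchangeable. Then*

$$
\mathbf P\{L(\mathcal A_{\mathrm{TR}};Z)>\widehat q\}\le a+(1-a)^d\big[(1-\kappa)(1-a)c_{d+1}-\kappa a\big]_++\frac4{\sqrt B}+\frac{4d}B+\frac{(d+2)^2}n .
$$

One may prefer never to return an infinite threshold. This is possible with about $1/\alpha$ withheld points, which is also roughly what split calibration needs in order to return a finite threshold at all.

**Theorem 4 (Iid case, finite output).** *Modify Algorithm 1 so that after a failed check it returns the largest of $B$ further probes, plus $4\varepsilon$. Let the data be iid, and let $\kappa=0$. If $2\le k\le d-1$ and $1/d\le a(1-1/k)$, then (3) holds with $4\sqrt{d(3/B+2/n)}$ added to the right-hand side. In particular, $d\ge2+1/a$ suffices.*

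**Remark 5 (Choosing the parameters).** The right-hand sides involve only quantities that the user knows. Exact validity at level $\alpha$ is obtained by choosing $a$ to make the relevant bound at most $\alpha$. In (3), taking $k=d-1$ gives the smallest holdout but a large constant. Taking $k=2$ gives a much smaller constant, and works for $d\ge1+2/(ea)$. ■

**Remark 6 (No test of stability is implied).** These guarantees are consistent with the hardness result of [8]. A passed check does not show that the algorithm is stable on fresh samples from $\mu$. The proofs use only agreement among subsets of the realized pool of points. ■

**Remark 7 (Predicting labels).** The same guarantees apply to the label set $\{y:L(\mathcal A_{\mathrm{TR}};(X,y))\le\widehat q\}$. For the absolute error, this is an interval of jackknife type around a single model trained on all but $d$ points. ■

### 3.3 Calibration for stable algorithms

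**Theorem 8 (Calibration).** *Let the data be iid, let $(\mathcal A,L,\mu)$ be $(\sigma,\rho)$-stable, and let the test loss have density at most $M$ for almost every training set. If $\varepsilon\ge d\sigma$ and $\kappa=0$, then Algorithm 1 and its modification in Theorem 4 both satisfy*

$$
\mathbf E|\widehat\alpha-a|\le2\sqrt{\frac1B+\frac1n+8(M\sigma+\rho)}+5M\varepsilon+2Bd\rho+\frac2B .
$$

With $B=n$, $\varepsilon=n^{-1/2}$ and $d\le n^{1/4}$, this is $O(n^{-1/2})$ on $\mathcal S_n$. These choices do not require knowledge of $K$. They use $3n+1$ runs of the algorithm, the same order as the jackknife.

### 3.4 Lower bounds

One fixed learning problem gives both lower bounds.

**Theorem 9 (Lower bounds).** *There is a $(0,0)$-stable problem $(\mathcal A_0,L_0,\mu_0)$, whose test loss is uniform on $[0,1]$ for every training set, on which the following hold.*

*(a) For all $n>d$, every exchangeably valid procedure has $\mathbf E|\widehat\alpha-\alpha|\ge\Pi_d(\alpha)$.*

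*(b) If $(1-\alpha)c_d>\alpha$, there is a constant $c>0$ such that, for all large $n$, every iid-valid procedure has $\mathbf E|\widehat\alpha-\alpha|\ge c$.*

**Remark 10.** The proof uses validity only for $\mathcal A_0$ and $L_0$, under different data distributions. The obstruction is therefore statistical, and neither access to the algorithm's code nor unlimited computation removes it. ■

## 4 Numerical examples

The figures in this section are evaluations of the formulas above, and describe the limit of large $n$ and $B$. For iid data, Theorems 1(a) and 9(b) give the following holdout sizes.

| Confidence | Consistency is impossible | Rate $n^{-1/2}$ is attained |
|---|---|---|
| 90% | $d\le3$ | $d\ge6$ |
| 95% | $d\le7$ | $d\ge10$ |
| 99% | $d\le36$ | $d\ge39$ |

For exchangeable validity at 90% confidence, the next table gives the minimax calibration error. It also gives the approximate holdout size that split calibration needs to reach the same error.

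| Holdout size $d$ | $\Pi_d(0.1)$ | Equivalent split holdout |
|---|---|---|
| 6 | 0.018 | 180 |
| 10 | 0.0084 | 820 |
| 20 | 0.0017 | 20,000 |
| 30 | 0.00042 | 330,000 |

## 5 Future directions

Theorem 1(a) leaves at most three values of $d$ undecided for each $\alpha$, and we do not know the exact threshold. Our finite-sample corrections have not been optimized. They call for a large budget $B$, so reducing the number of runs is the main practical issue. It would also be useful to select $\varepsilon$ from the data without losing validity. Finally, we have fixed the withheld points in advance. The construction behind Theorem 9(a) causes extra errors only when no withheld point has a large loss, so choosing these points adaptively might lower the cost of exchangeable validity.

## A Additional proofs

### A.1 Two reductions

**Removing the Monte Carlo randomness.** For a sample of size $n$, let $\nu$ be the conditional probability that a probe pair differs by more than $\varepsilon$. The check passes with probability $(1-\nu)^B=\mathbf P\{\nu\le V\}$, where $V\sim\mathrm{Beta}(1,B)$.

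Put $j=\lceil(1-a)(B+1)\rceil$. By the quantile transform, the $j$th smallest probe has the law of the $(1-A)$-quantile of the probe distribution, where $A\sim\mathrm{Beta}(B+1-j,j)$. We may take $V$ and $A$ to be independent of each other and of the data. Since $\mathbf EA\le a$ and $\operatorname{Var}A\le1/(4B)$, we have

$$
\mathbf EV\le\frac1B,\qquad \mathbf E\sqrt V\le\frac1{\sqrt B},\qquad \mathbf E(A-a)_+\le\frac12\mathbf E|A-\mathbf EA|\le\frac1{4\sqrt B}. \tag{4}
$$

In the validity proofs we condition on $V=v>0$ and $A=a'$, and write $\bar a=\max\{a,a'\}$. A sample then *passes* if $\nu\le v$. Step 3 returns $q+4\varepsilon$, where $q$ is the $(1-a')$-quantile of the probe distribution. Both $\nu$ and $q$ are symmetric functions of the sample.

**Conditioning on the pool.** Given $N=n+k$ exchangeable points, an independent uniform permutation leaves their joint law unchanged. We apply such a permutation and condition on the unpermuted values $z_1,\dots,z_N$. The roles of training, held-out and test points are then assigned to $[N]$ uniformly at random.

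For $W\subset[N]$ of size $d+k-1$ and $i\notin W$, define

$$
g(i;W)=L\big(\mathcal A(z_l:l\notin W\cup\{i\});\,z_i\big).
$$

The training set here has size $n-d$. For a $k$-set $U$, consider the sample indexed by $[N]\setminus U$. Write $q(U)$ for its quantile, and write $U\in\mathcal J$ if it passes.

A *uniform triple* $(U,i,R)$ consists of disjoint uniformly random sets $U,\{i\},R$ of sizes $k,1,d-1$. Given $U$, the variable $g(i;U\cup R)$ is a probe of the sample $[N]\setminus U$.

### A.2 Passing samples share a loss function

**Lemma 11 (Agreement lemma).** *Let $1\le k\le d-1$, and put*

$$
\eta=2v+\frac{k(k+1)}n,\qquad \delta=\sqrt{2v}+\frac{k(k+1)}n .
$$

*There exist $s:[N]\to\mathbb R$ and $t\in[-\infty,\infty)$ such that, for a uniform triple $(U,i,R)$:*

*(i) $\mathbf P\{U\in\mathcal J,\ |g(i;U\cup R)-s(i)|>2\varepsilon\}\le\eta$;*

*(ii) the set $G=\{l:s(l)>t\}$ has at most $(a'+\delta)N$ elements;*

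*(iii) $\mathbf P\{U\in\mathcal J,\ q(U)<t-2\varepsilon\}\le\delta$.*

*Proof.* If $\mathcal J$ is empty, take $s=0$ and $t=0$. Otherwise let $\beta=\mathbf P\{U\in\mathcal J\}>0$.

Draw disjoint uniform sets $U,U^*,\{i\},R_0$ of sizes $k,k,1,d-1-k$, and put $W=U\cup U^*\cup R_0$. Given these, independently draw uniform $(d-1)$-subsets $R$ of $[N]\setminus(U\cup\{i\})$ and $R^*$ of $[N]\setminus(U^*\cup\{i\})$.

Given $(U,i)$, the sets $R$ and $U^*\cup R_0$ are independent and have the same law. Hence $g(i;U\cup R)$ and $g(i;W)$ form a probe pair for $[N]\setminus U$, and

$$
\mathbf P\{U\in\mathcal J,\ |g(i;U\cup R)-g(i;W)|>\varepsilon\}\le\beta v .
$$

The same holds with $(U^*,R^*)$ in place of $(U,R)$. The triangle inequality gives

$$
\mathbf P\{U\in\mathcal J,\ U^*\in\mathcal J,\ |g(i;U\cup R)-g(i;U^*\cup R^*)|>2\varepsilon\}\le2\beta v .
$$

As $\mathbf P\{U^*\in\mathcal J\}=\beta$, we can fix $U^*\in\mathcal J$ for which the conditional probability of this event is at most $2v$. Given $(U^*,i)$, the set $R^*$ is independent of $(U,R)$. For each $i\notin U^*$, choose the value $R_i^*$ that minimizes the conditional probability, and set $s(i)=g(i;U^*\cup R^*_i)$. Set $s=0$ on $U^*$.

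Given $U^*$, the triple $(U,i,R)$ is a uniform triple conditioned on $U\cup\{i\}$ avoiding $U^*$. For an unconditioned uniform triple, it follows that

$$
\mathbf P\{U\in\mathcal J,\ (U\cup\{i\})\cap U^*=\emptyset,\ |g(i;U\cup R)-s(i)|>2\varepsilon\}\le2v . \tag{5}
$$

The set $U\cup\{i\}$ meets $U^*$ with probability at most $k(k+1)/N$, which proves (i).

If $a'+\delta\ge1$, then $t=-\infty$ satisfies (ii) and (iii). Otherwise let $t$ be the empirical $(1-a'-\delta)$-quantile of $s(1),\dots,s(N)$. Then (ii) holds, and at least $(a'+\delta)N$ indices have $s\ge t$.

Suppose that $U\in\mathcal J$ avoids $U^*$ and has $q(U)<t-2\varepsilon$. Given $U$, the event that $i\notin U^*$ and $s(i)\ge t$ has probability at least $a'+\delta-2k/n\ge a'+\sqrt{2v}$. The event $g(i;U\cup R)>q(U)$ has probability at most $a'$. The event in (5) therefore has conditional probability at least $\sqrt{2v}$, so such sets $U$ have total probability at most $\sqrt{2v}$. The sets $U$ that meet $U^*$ have probability at most $k^2/N$. This proves (iii). ∎

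When $k=1$, we write $y$ for the test index and $H=\{x_1,\dots,x_d\}$ for the held-out indices. We also write $J=\{x:\{x\}\in\mathcal J\}$ and $q(x)=q(\{x\})$. The observed sample passes exactly when $y\in J$. The test loss is $g(y;H)$, and the held-out loss at $x\in H$ is $g(x;\{y\}\cup H\setminus\{x\})$. A *miss* is the event in (1).

### A.3 Validity

*Proof of Theorem 2.* Let $f$ be the probability that $\mathbf Z_n$ fails the check. Call a held-out point a *witness* if replacing it by the test point gives a sample that passes. A miss requires $\mathbf Z_n$ to pass, and we split this case according to whether there is a witness.

*Step 1: no witness.* Condition on the pool of $n+1$ points. The event that the sample passes and has no witness is $\{y\in J,\ H\cap J=\emptyset\}$. It is empty unless $1\le|J|\le n$, in which case put $b=(|J|-1)/(n-1)$.

Given $x_1\notin J$, we have $y\in J$ with probability $|J|/n\le b+1/n$. Given this as well, $x_2,\dots,x_d$ avoid $J$ with probability at most $(1-b)^{d-1}$. The product is at most $c_d+1/n$. Averaged over the pool, $\mathbf P\{x_1\notin J\}=\mathbf P\{y\notin J\}=f$. Thus

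$$
\mathbf P\{\text{pass, no witness}\}\le c_df+1/n. \tag{6}
$$

*Step 2: a moment bound for misses with a witness.* Let $r(\mathbf Z_n)$ be the conditional probability of a miss with a witness, taken over an independent test point and a uniformly random choice of the $d$ held-out indices. By symmetry, $\mathbf Er$ is the probability of a miss with a witness in the original experiment. Also, $r=0$ whenever $\mathbf Z_n$ fails.

The moment $\mathbf Er^k$ is the probability that $k$ independent test points, each with its own independent held-out set, all produce such a miss for the same $\mathbf Z_n$. These $n+k$ points are iid. Condition on their pool and apply Lemma 11. The test indices form a uniform set $U=\{y_1,\dots,y_k\}$, and the held-out sets $H_1,\dots,H_k$ are uniform $d$-subsets of $[N]\setminus U$, which we list in random order.

The $l$th test loss is $g_l=g(y_l;H_l\cup U\setminus\{y_l\})$. An index $x\in H_l$ is a witness exactly when $\{x\}\cup U\setminus\{y_l\}\in\mathcal J$. For each of the $kd$ choices of $l$ and of the position of $x$ in $H_l$, the triple

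$$
\big(\{x\}\cup U\setminus\{y_l\},\ \ y_l,\ \ H_l\setminus\{x\}\big)
$$

is uniform. By (i) and (iii), the following two statements hold outside an event of probability $kd\eta+\delta$:

- every test point with a witness satisfies $|g_l-s(y_l)|\le2\varepsilon$;
- if $U\in\mathcal J$, then $q(U)\ge t-2\varepsilon$.

When they hold, a miss with a witness at $y_l$ gives $s(y_l)>q(U)+2\varepsilon\ge t$, that is, $y_l\in G$. By (ii), all $k$ test indices lie in $G$ with probability at most $(\bar a+\delta)^k$. Therefore $\mathbf Er^k\le\tau^k$, where

$$
\tau=\big[(\bar a+\delta)^k+\delta+kd\eta\big]^{1/k}\le\bar a+\delta+\frac{\delta+kd\eta}{k\,a^{k-1}} .
$$

The last inequality is the tangent bound for the concave function $u\mapsto u^{1/k}$.

*Step 3: failures pay for Step 1.* Since $r$ vanishes on an event of probability $f$ and $\tau\ge a$, Hölder's inequality gives

$$
\mathbf Er\le(1-f)^{1-1/k}\,\tau\le\tau-a(1-1/k)f . \tag{7}
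$$

Adding (6) and (7) and using $c_d\le a(1-1/k)$, a miss has probability at most $\tau+1/n$. By (4) and $k\ge2$, the average of this bound over $(v,a')$ is at most

$$
a+a^{1-k}\left(\frac{1/4+3/\sqrt2}{\sqrt B}+\frac{2d}B+\frac{(d+3/2)\,k(k+1)+1}n\right).
$$

Since $d\ge3$ and $k\ge2$, this implies (3). ∎

*Proof of Theorem 3.* Condition on the pool and apply Lemma 11 with $k=1$. Outside an event of probability $\delta+2d\eta$, the following statements hold:

- if $y\in J$, then $q(y)\ge t-2\varepsilon$;
- if $H$ meets $J$, the test loss is within $2\varepsilon$ of $s(y)$;
- if $y\in J$, the held-out loss at each $x\in H$ is within $2\varepsilon$ of $s(x)$.

The first comes from (iii). The second and third come from (i), applied to the triples $(\{x\},y,H\setminus\{x\})$ and $(\{y\},x,H\setminus\{x\})$ respectively.

When these statements hold, a miss requires $y\in J$, together with $y\in G$ or $H\cap J=\emptyset$. If $y\in J$ and $H\cap G=\emptyset$, then every held-out loss is at most $t+2\varepsilon\le q(y)+4\varepsilon$, so the coin in step 4 is tossed. The probability of a miss is thus at most $\mathbf E\phi+\delta+2d\eta$, where

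$$
\phi=\mathbf 1\{y\in J\}\ \mathbf 1\{y\in G\text{ or }H\cap J=\emptyset\}\ \big(1-\kappa\,\mathbf 1\{H\cap G=\emptyset\}\big).
$$

Drawing $y,x_1,\dots,x_d$ with replacement changes $\mathbf E\phi$ by at most $d^2/n$. After this change, identify the indices with $N$ equal subintervals of $[0,1]$, and the draws with independent uniform points. Since $\phi$ is nondecreasing in the set $G$, we may enlarge $G$ to have measure $\gamma=\min\{1,\bar a+\delta\}$. Let $p\le\gamma$ and $w\le1-\gamma$ be the measures of $J\cap G$ and $J\setminus G$. Then

$$
\mathbf E\phi=p\big(1-\kappa(1-\gamma)^d\big)+w\big[(1-p-w)^d-\kappa(1-\gamma-w)^d\big].
$$

The derivative in $p$ is at least $1-\kappa-d\,c_d\ge0$. Setting $p=\gamma$ and maximizing over $w$ gives

$$
\mathbf E\phi\le\gamma+(1-\gamma)^d\big[(1-\kappa)(1-\gamma)c_{d+1}-\kappa\gamma\big]_+ .
$$

The second term is nonincreasing in $\gamma$ and $\gamma\ge a$, so it is at most its value at $a$. The remaining terms add up to at most $\bar a+2\delta+2d\eta+d^2/n$. Substituting $\delta=\sqrt{2v}+2/n$ and $\eta=2v+2/n$, and averaging with (4), proves the theorem. ∎

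*Proof of Theorem 4.* The largest of $B$ probes has the law of the $(1-V')$-quantile of the probe distribution, where $V'\sim\mathrm{Beta}(1,B)$ is independent of the data. Condition also on $V'=v'$. Misses on a passing sample with a witness are still bounded by (7), and hence by $\tau-f/d$.

For the other misses, condition on the pool of $n+1$ points and apply Lemma 11 with $k=1$, so that $\eta=2v+2/n$. Let $m(x)$ be the $(1-v')$-quantile of the probe distribution of the sample omitting $x$, and put $\omega=d(v'+\eta)$. On a failing sample, a miss means $g(y;H)>m(y)+4\varepsilon$.

*No witness.* For each $x\in H$, the test loss is a probe of the sample omitting $x$. Outside an event of probability $dv'$, it is therefore at most $m(x)$ for all $x\in H$. A miss on a failing sample then forces $m(y)<m(x)$ for all $x\in H$.

Rank the indices with $J$ first, and the rest in increasing order of $m$. Outside the exceptional event, any miss without a witness, on a passing or failing sample, has $x_1\notin J$ and has $y$ strictly ahead of $x_2,\dots,x_d$. Given $x_1$, the latter has probability at most $1/d$. After averaging over the pool, these misses have probability at most $f/d+dv'$.

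*A witness, on a failing sample.* Put $\xi=\sqrt\omega+2/n$. We claim that these misses have probability at most $d\eta+\xi+\sqrt\omega$, and may assume $\xi<1$. Let $t'$ be the empirical $(1-\xi)$-quantile of $s$.

Outside an event of probability $d\eta$, such a miss gives $s(y)>m(y)+2\varepsilon$. Then either $s(y)>t'$, which has probability at most $\xi$, or $m(y)<t'-2\varepsilon$. So let

$$
P_1=\mathbf P\{x_1\in J,\ m(y)<t'-2\varepsilon\}.
$$

Given $(x_1,y)$, we have $s(x_2)\ge t'$ with probability at least $\xi-2/n=\sqrt\omega$. If this occurs together with the event defining $P_1$, then the held-out loss at $x_2$ either exceeds $m(y)$, or lies below $s(x_2)-2\varepsilon$ while $x_1\in J$. The first alternative has probability at most $v'$. The second has probability at most $\eta$, by (i). Hence $dP_1\le d(v'+\eta)/\sqrt\omega=\sqrt\omega$, and a union bound over the witness proves the claim.

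In total, a miss has probability at most $\tau+\omega+2/n+2\sqrt\omega$. Since $2/n\le\omega$, and the case $\omega>1$ is trivial, it is at most $\tau+4\sqrt\omega$. Now average, using $\mathbf E\omega\le d(3/B+2/n)$. For the last statement, take $k=d-1$ and note that $a\ge1/(d-2)$ gives $a(1-1/k)\ge1/(d-1)$. ∎

### A.4 Calibration

*Proof of Theorem 8.* Let $F_T$ be the distribution function of the test loss of $\mathcal A(\mathbf Z_T)$, and let $F_{\mathrm{TR}}$ be that of the candidate. Any two $(n-d)$-subsets $T,T'$ of $[n]$ are joined by at most $d$ single replacements. Their losses at an independent point thus differ by more than $d\sigma$ with probability at most $d\rho$. This has two consequences. The check fails with probability at most $Bd\rho$, and

$$
\|F_T-F_{T'}\|_\infty\le Md\sigma+\zeta(T,T'),
$$

where $\zeta(T,T')$ is the conditional probability of such a difference given the data, so that $\mathbf E\zeta(T,T')\le d\rho$.

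Let $L_1,\dots,L_B$ be the probes in step 3, with training sets $T_1,\dots,T_B$. Put $Y_b=F_{T_b}(L_b)$, and let $j=\lceil(1-a)(B+1)\rceil$. Order statistics are 1-Lipschitz in the maximum norm, so

$$
|F_{\mathrm{TR}}(L_{(j)})-Y_{(j)}|\le M\varepsilon+\sum_{b=1}^B\zeta(T_b,[n-d]).
$$

When the check passes, $\widehat\alpha=1-F_{\mathrm{TR}}(L_{(j)}+4\varepsilon)$. Since $|j/B-(1-a)|\le2/B$, we obtain

$$
\mathbf E|\widehat\alpha-a|\le\mathbf E|Y_{(j)}-j/B|+5M\varepsilon+2Bd\rho+2/B . \tag{8}
$$

Fix $u\in[0,1]$, and let $\widehat\Phi(u)$ be the fraction of the $Y_b$ that are at most $u$. Given the data, it has variance at most $1/(4B)$ and mean $n^{-1}\sum_i\Phi_i$. Here $\Phi_i$ is the average of $\mathbf 1\{F_T(L(\mathcal A(\mathbf Z_T);Z_i))\le u\}$ over the $(n-d)$-subsets $T$ of $[n]\setminus\{i\}$.

Write $\mathbf E_i$ for integration over $Z_i$. Continuity of $F_T$ gives $\mathbf E_i\Phi_i=u$, and expanding the product below shows that

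$$
\operatorname{Cov}(\Phi_1,\Phi_2)=\mathbf E\big[(\Phi_1-\mathbf E_2\Phi_1)(\Phi_2-\mathbf E_1\Phi_2)\big].
$$

Let $\Phi_1'$ be $\Phi_1$ with $Z_2$ resampled. By the Cauchy–Schwarz inequality and symmetry,

$$
|\operatorname{Cov}(\Phi_1,\Phi_2)|\le\tfrac12\mathbf E(\Phi_1-\Phi_1')^2\le\tfrac12\mathbf E|\Phi_1-\Phi_1'| .
$$

To bound the last term, take two training sets that differ by one resampled point. Let $\zeta$ be the conditional probability that their losses at an independent point differ by more than $\sigma$, so that $\mathbf E\zeta\le\rho$. Let $Y$ and $Y'$ be these two losses, each transformed by its own distribution function. Outside an event of probability $\rho$, we have $|Y-Y'|\le2M\sigma+\zeta$.

Given the training sets, $Y$ is uniform. Hence $\mathbf P\{Y\le u<Y'\}\le2(M\sigma+\rho)$, and the same holds with $Y$ and $Y'$ exchanged. It follows that $|\operatorname{Cov}(\Phi_1,\Phi_2)|\le2(M\sigma+\rho)$, and so

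$$
\mathbf E(\widehat\Phi(u)-u)^2\le\Lambda:=\frac1{4B}+\frac1{4n}+2(M\sigma+\rho).
$$

By Chebyshev's inequality at $u=j/B\pm x$, each of the events $Y_{(j)}>j/B+x$ and $Y_{(j)}<j/B-x$ has probability at most $\min\{1,\Lambda/x^2\}$. Integrating over $x$ gives $\mathbf E|Y_{(j)}-j/B|\le4\sqrt\Lambda$. Substituting this into (8) completes the proof. ∎

### A.5 Lower bounds

*Proof of Theorem 9.* A data point is $z=(u,w)$, with a *value* $u\in[0,1]$ and a *tag* $w\in(\mathbb R/\mathbb Z)^{\mathbb N}$. Under $\mu_0$, all coordinates are independent and uniform. The algorithm $\mathcal A_0$ returns its training multiset $S$. Set $L_0(S;z)=2$ if, in some coordinate, the tag of $z$ and the tags of some possibly empty sub-multiset of $S$ sum to zero. Otherwise set $L_0(S;z)=u$.

For every $S$, the first case is a $\mu_0$-null event. The problem is therefore $(0,0)$-stable, with uniform test loss. We use one fact about tags: if finitely many uniform elements of $\mathbb R/\mathbb Z$ are constrained to sum to zero, then any proper subfamily is still independent and uniform.

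Run a given procedure on $\mathbf Z_n\sim\mu_0^n$, and put $X=\min\{\widehat\alpha,\alpha\}/\alpha$. Since $\widehat\alpha>0$ implies $\widehat q<1$, we have

$$
X\le\mathbf 1\{\widehat q<2\},\qquad \mathbf E|\widehat\alpha-\alpha|\ge\alpha(1-\mathbf EX). \tag{9}
$$

*(a)* Draw $n+1$ independent uniform values. Mark every point whose value exceeds $1-\alpha$, and mark each remaining point independently with probability $1/(d+1)$. Draw the tags uniformly, subject to the first coordinates of the marked points summing to zero. The resulting sequence is exchangeable.

Conditionally on the test point being marked, $\mathbf Z_n$ has law $\mu_0^n$ and is independent of the test value. Given $\mathbf Z_n$ as well, the sample points with values at most $1-\alpha$ are still marked independently with probability $1/(d+1)$. There are two disjoint ways to miss.

- The test value exceeds both $1-\alpha$ and $\widehat q$. This has probability $\alpha\,\mathbf EX$.
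- The test point is marked and has value at most $1-\alpha$, no held-out point is marked, and $\widehat q<2$. All other marked points are then in the training set, so the test loss is $2$.

By (9), the second event has probability

$$
\frac{1-\alpha}{d+1}\Big(\frac d{d+1}\Big)^d\,\mathbf P_{\mu_0}\{\text{all held-out values}\le1-\alpha,\ \widehat q<2\}\ \ge\ (1-\alpha)c_{d+1}\big[(1-\alpha)^d-(1-\mathbf EX)\big].
$$

By validity, the two probabilities sum to at most $\alpha$. Rearranging gives

$$
(1-\mathbf EX)\big(\alpha+(1-\alpha)c_{d+1}\big)\ge(1-\alpha)^{d+1}c_{d+1},
$$

and (9) yields the claim.

*(b)* Fix $\lambda>0$ and let $\ell=\lfloor n/d\rfloor$. Define $p$ by $(1-p)^{\binom n\ell}=e^{-\lambda}$. For a large integer $N_0$, declare each $\ell$-subset of $[N_0]$ to be an *edge* independently with probability $p$, and assign to each $\ell$-subset its own tag coordinate.

Draw $z_1,\dots,z_{N_0}$ from $\mu_0$, subject to the tags in each edge summing to zero in that edge's coordinate. Let $\mu$ be uniform on these points. Validity holds for every realization of $\mu$, and hence on average over $\mu$.

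As $N_0\to\infty$, the $n+1$ sampled indices are distinct with probability tending to one. Fix such indices. With probability $e^{-\lambda}$, no edge lies within the first $n$ of them. Given any edge set with this property, $\mathbf Z_n$ has law $\mu_0^n$ and is independent of the uniform test value.

Independently of this property, some edge consists of the test index and $\ell-1$ training indices with probability $1-e^{-\lambda\theta_n}$, where

$$
\theta_n=\binom{n-d}{\ell-1}\Big/\binom n\ell .
$$

In that case the test loss is $2$, and in any case it is at least the test value. Using (9) and $\widehat\alpha\ge\alpha X$, and letting $N_0\to\infty$, validity implies

$$
\alpha\ \ge\ e^{-\lambda}\big[\alpha e^{-\lambda\theta_n}+1-e^{-\lambda\theta_n}\big]\,\mathbf EX .
$$

The ratio $\theta_n$ is the probability that a uniform $\ell$-subset of $[n]$ contains the index $1$ and avoids $2,\dots,d$. Thus $\theta_n\to c_d$. The function $\lambda\mapsto e^{-\lambda}[1-(1-\alpha)e^{-\lambda c_d}]$ equals $\alpha$ at zero, where its derivative is $(1-\alpha)c_d-\alpha>0$. For a small fixed $\lambda$, it follows that $\mathbf EX$ is bounded away from one for all large $n$, uniformly over valid procedures. Now apply (9). ∎

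Withholding nothing is also ruled out. For $d=0$, the same construction with $\ell=n+1$ and $p=1$ gives $\mathbf EX\le\alpha$, and hence calibration error at least $\alpha(1-\alpha)$.

### A.6 The main theorem

*Proof of Theorem 1.* In the upper bounds we take $B=n$ and $\varepsilon=n^{-1/2}$. For $d\le n^{1/4}$ and large $n$, we have $\varepsilon\ge dK/n$. With $\kappa=0$, Theorem 8 then gives $\mathbf E|\widehat\alpha-a|=O(n^{-1/2})$, uniformly over $\mathcal S_n$, $a$ and $d$.

*(a)* Let $d\ge2+1/(e\alpha)$ and $k=d-1$. By (2),

$$
c_d<\frac1{e(d-1)}\le\alpha\,\frac{d-2}{d-1}=\alpha(1-1/k).
$$

Take $a=\alpha-Cn^{-1/2}$. For a sufficiently large constant $C$ and all large $n$, Theorem 2 shows that Algorithm 1 is iid-valid. Hence $\mathcal R^{\mathrm{iid}}_n(d)=O(n^{-1/2})$.

For the matching lower bound, let $L(h;z)=z$ on $[0,1]$, and compare the densities $1$ and $1+n^{-1/2}(2z-1)$. Both problems belong to $\mathcal S_n$. Their tail probabilities at $q\in[0,1]$ are $1-q$ and $1-q+n^{-1/2}q(1-q)$. For every threshold, the distances of the two tail probabilities from $\alpha$ sum to at least $\alpha(1-\alpha)/(2\sqrt n)$.

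The two laws of $\mathbf Z_n$ have $\chi^2$-divergence at most $e^{1/3}-1$, and hence total variation distance at most $1/2$. The two calibration errors of any procedure therefore sum to at least $\alpha(1-\alpha)/(4\sqrt n)$.

If instead $d\le(1-\alpha)/(e\alpha)$, then (2) gives $(1-\alpha)c_d>\alpha$, and Theorem 9(b) applies.

*(b)* The lower bound is Theorem 9(a). For the upper bounds, note that a procedure with miss probability at most $\alpha+\xi$ becomes valid if its output is replaced by $\infty$ independently with probability $\xi/(\alpha+\xi)$. This adds at most $\xi$ to its calibration error. Also, $d\ge1/(e\alpha)$ and (2) give $c_{d+1}<\alpha$.

First take $a=\alpha$ and $\kappa=0$. Theorem 3 allows

$$
\xi=(1-\alpha)^{d+1}c_{d+1}+O(n^{-1/2})\le2\Pi_d(\alpha)+O(n^{-1/2}),
$$

which proves the uniform bound.

For the limit, fix $d$ and take

$$
a=\alpha,\qquad\kappa=\frac{(1-\alpha)c_{d+1}}{\alpha+(1-\alpha)c_{d+1}}\le\frac12 .
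$$

The bracket in Theorem 3 vanishes, so $\xi=O(n^{-1/2})$. Let $\widehat\alpha_0$ be the realized miscoverage before step 4. By Theorem 8, it tends to $\alpha$ in mean, uniformly over $\mathcal S_n$.

Transformed by $F_{\mathrm{TR}}$, the $d$ held-out losses are independent and uniform. The coin is tossed only if all of them are at most $1-\widehat\alpha_0$. For any $x>0$, this has probability at most $(1-\alpha+x)^d+\mathbf P\{|\widehat\alpha_0-\alpha|>x\}$, and hence at most $(1-\alpha)^d+o(1)$. Step 4 therefore adds at most

$$
\alpha\kappa(1-\alpha)^d+o(1)=\Pi_d(\alpha)+o(1)
$$

to the calibration error. ∎

## References

[1] Amann, N., Leeb, H., and Steinberger, L. Uncertainty quantification via cross-validation and its variants under algorithmic stability. arXiv:2312.14596.

[2] Barber, R. F., Candès, E. J., Ramdas, A., and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Annals of Statistics*, 49.

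[3] Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *Journal of Machine Learning Research*, 2:499–526.

[4] Cheng, C., Liang, R., and Barber, R. F. (2026). Rolling conformal prediction in sequential model training. arXiv:2609.26951.

[5] Dwork, C. and Lei, J. (2009). Differential privacy and robust statistics. In *Proceedings of STOC*.

[6] Holland, M. J. (2020). Making learning more transparent using conformalized performance prediction. arXiv:2007.04486.

[7] Impagliazzo, R., Kabanets, V., and Wigderson, A. (2012). New direct-product testers and 2-query PCPs. *SIAM Journal on Computing*, 41.

[8] Kim, B. and Barber, R. F. Black-box tests for algorithmic stability. arXiv:2111.15546.

[9] Liang, R. and Barber, R. F. Algorithmic stability implies training-conditional coverage for distribution-free prediction methods. arXiv:2311.04295.

[10] Luo, Y. and Barber, R. F. The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.

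[11] Rogers, W. H. and Wagner, T. J. (1978). A finite sample distribution-free performance bound for local discrimination rules. *Annals of Statistics*, 6.

[12] Soloff, J. A., Barber, R. F., and Willett, R. Bagging provides assumption-free stability. arXiv:2301.12600.

[13] Steinberger, L. and Leeb, H. Conditional predictive inference for stable algorithms. arXiv:1809.01412.

[14] Vovk, V. (2012). Conditional validity of inductive conformal predictors. In *Proceedings of the Asian Conference on Machine Learning*.

[15] Vovk, V. (2025). Inductive randomness predictors: beyond conformal. arXiv:2503.02803.

[16] Vovk, V., Gammerman, A., and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
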